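# Self-enforcing optimal dispatch in a frequency-driven market, and the price spikes it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time price bidding coupled with the swing equations is known to reach optimal dispatch and nominal frequency when generators follow a prescribed bid update. We ask what is achievable when the bidding rules must form an ex post equilibrium: whatever the private convex costs, no generator can raise its long-run average profit by bidding differently. We keep the pay-as-bid operator dynamics of Stegink et al. We assume a constant load, a network that can carry every balanced dispatch, and a market that closes if synchronism is lost. First, if the equilibrium dispatch converges for all costs, its worst-case cost exceeds the optimum by an unbounded factor. Second, if the generators know the total load and share a timetable, and the system starts near a steady state, then an exactly efficient equilibrium exists. Its frequency converges to the nominal value, and its dispatch converges to the optimum outside a set of times of density zero. On that set, price spikes deliver the Vickrey–Clarke–Groves payments without messages or side payments. Third, for quadratic costs with uncertain linear terms and all generators producing at the optimum, efficiency requires unbounded bid volatility. For these costs, in the setting of the second result, the smallest worst-case loss under a bid cap $B$ is of exact order $1/B$.

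## I. Introduction

A market that clears on the time scale of frequency control makes every bidder part of a feedback loop. The independent system operator (ISO) designs only half of this loop. The other half belongs to firms that know their own costs and can replace a recommended algorithm by a more profitable one. A closed-loop guarantee is therefore only as reliable as the firms' reasons to run the algorithm behind it. We determine which of the usual goals survive when the algorithm must be self-enforcing. Frequency regulation and optimal average cost can be achieved together, but only by giving up convergence of the dispatch to a point.

*Literature review:* Stegink, Cherukuri, De Persis, van der Schaft and Cortés [1] couple Bertrand bidding with the nonlinear swing equations. They prove local convergence to an efficient Nash equilibrium of the static market game, and treat a hybrid version in [2]. Their bid update is prescribed. Later work covers wider classes of bidding dynamics for price-taking participants [3] and cost recovery under frequency-based prices [4]. Cherukuri and Cortés [5] study deviations from an iterative negotiation whose outcome is implemented after it terminates. In a real-time market, profit accrues along the whole trajectory, and a generator can exploit its rivals' reactions.

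Requiring the algorithms themselves to be in equilibrium is the idea of learning equilibrium [6]. The closest result of this kind is due to Ashlagi, Monderer and Tennenholtz [7]. For repeated first-price auctions of one indivisible good, they construct equilibrium algorithms that converge to an essentially second-price outcome. We show that convergence and efficiency become incompatible when suppliers with convex costs must share a load.

Efficiency with private costs calls for Vickrey–Clarke–Groves (VCG) payments, up to terms independent of the recipient's cost [8], [9]. Their use in electricity markets has been proposed through a change of settlement rule [10], whereas we leave the settlement unchanged. Our construction borrows four ideas:

- running the market with one participant removed [11];
- letting rivals compute a participant's payment [12];
- using market share in place of money [13];
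- defending a market share with a steep bid curve [14], [15].

Our negative results are related to the manipulability of competitive equilibrium [16] and to the conflict between truthfulness and a single price for digital goods [17]. A trade-off between welfare and payment variance arises for a different reason in [18].

*Statement of contributions:* We study the dynamic game defined by the ISO law of [1], with long-run average profits and the assumptions of Sections II and III.

1. In every ex post equilibrium with convergent dispatch, the worst-case cost ratio is exponential in $k$ for polynomial costs of degree $k$ (Theorem IV.3). This covers all bidding algorithms.
2. On any box of quadratic costs with positive optimal outputs, the efficiency loss is at least a constant divided by one plus the bid volatility (Theorem IV.4).
3. From initial states near a steady state, one profile of bidding rules is an efficient, frequency-regulating ex post equilibrium for all smooth strongly convex costs (Theorem V.4). Each generator observes only its own setpoint, but must know the total load and a common timetable. No efficient equilibrium is cheaper for consumers (Proposition V.5).
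4. For the costs in item 2 and the setting of item 3, the optimal worst-case loss under a bid cap $B$ is $\Theta(1/B)$ (Theorem V.6). A cap thus causes inefficiency even when capacity is unlimited.

To our knowledge, item 3 is the first guarantee of optimal dispatch and frequency regulation in this market that withstands arbitrary unilateral deviations by privately informed generators.

*Notation:* We write $\mathbf 1$ for the vector of ones, $u_j$ for the $j$th unit vector, and $a^+=\max(a,0)$. The $i$th entry of $[a]^+_P$ is $a_i$ if $P_i>0$ and $a_i^+$ if $P_i=0$. The average of a signal $y$ over an interval $I$ is $\langle y\rangle_I$, and $\langle y\rangle_T:=\langle y\rangle_{[0,T]}$. Sine and cosine act entrywise. The constant $K$ may change from line to line.

## II. Power network model and dynamics

Consider a connected network of $n\ge2$ buses with incidence matrix $D$ and one generator per bus. Let $\varphi\in\operatorname{im}D^T$ collect the angle differences across the lines, $\omega$ the frequency deviations, and $P\ge0$ the generation. The swing equations are

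$$
\dot\varphi=D^T\omega,\qquad M\dot\omega=-D\Gamma\sin\varphi-A\omega+P-P_d. \tag{1}
$$

The inertia, damping and coupling matrices $M,A,\Gamma$ are diagonal and positive definite. The load $P_d$ is constant, with total $d:=\mathbf 1^TP_d>0$. Define the imbalance and the set of balanced dispatches by

$$
e:=d-\mathbf 1^TP,\qquad \Delta:=\{x\ge0:\mathbf 1^Tx=d\}.
$$

**Assumption II.1** (Security). For each $x\in\Delta$ there is $\bar\varphi(x)\in\operatorname{im}D^T$ with $\|\bar\varphi(x)\|_\infty<\pi/2$ and $D\Gamma\sin\bar\varphi(x)=x-P_d$.

Every $x\in\Delta$ is optimal for some costs, so this is the security constraint of [1] imposed for all costs. We assume it throughout. Strict monotonicity of the sine makes $\bar\varphi(x)$ unique, and the inverse function theorem makes it continuous. Hence $\max_{x\in\Delta}\|\bar\varphi(x)\|_\infty<\pi/2$.

## III. Problem description

### A. ISO-generator coordination

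Let $\mathcal C$ be the set of twice continuously differentiable, strongly convex functions on $\mathbb R_{\ge0}$ that vanish at zero and have nonnegative slope there. Generator $i$ has a private cost $C_i\in\mathcal C$, and $C(P):=\sum_iC_i(P_i)$.

Let $J:=\min_\Delta C$, with minimizer $P^*$ and balance multiplier $\lambda^*$. Let $J_{-i}\ge J$ and $P^{-i}$ be the minimum and minimizer under the additional constraint $P_i=0$. If $\mu>0$ is a modulus of strong convexity, the optimality conditions give

$$
C(P)\ge J-\lambda^*e+\tfrac\mu2\|P-P^*\|^2\qquad\text{for all }P\ge0. \tag{2}
$$

Generator $i$ bids a price $b_i(t)\ge0$, produces its setpoint $P_i(t)$, and is paid at the rate $b_iP_i$. The ISO runs the law of [1],

$$
\tau_g\dot P=[\mathbf 1\lambda-b+\rho\mathbf 1e-\sigma^2\omega]^+_P,\qquad \tau_\lambda\dot\lambda=e, \tag{3}
$$

with arbitrary $\rho,\sigma,\tau_\lambda>0$ and diagonal positive definite $\tau_g$. The state is $z=(\varphi,\omega,P,\lambda)$. Its initial value does not depend on the costs and satisfies $P(0)\ge0$ and $\|\varphi(0)\|_\infty<\pi$.

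Arbitrary bids can break synchronism, so the game must specify what happens then. We say that the system *trips* when $\|\varphi\|_\infty$ first reaches $\pi$. The market then closes and all later profits are zero. This convention is an addition to the model of [1].

### B. Dynamic electricity market game

A *bid path* is a nonnegative, measurable, locally bounded function of time. A *bidding rule* assigns to each cost $C_i$ a causal map from generator $i$'s setpoints to its bids. We require a profile of rules to generate bid paths and a unique trajectory, also when one rule is replaced by an arbitrary bid path. Since the model is deterministic, deviations by bid paths cover feedback deviations based on any information.

Generator $i$'s average profit up to time $T$ is

$$
\Pi_i^T:=\langle b_iP_i-C_i(P_i)\rangle_T .
$$

**Definition III.1** (Ex post equilibrium). A profile of rules is an *ex post equilibrium* on a product set of cost profiles if the following hold for every profile in the set.

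1. When all generators follow their rules, the system never trips, $\langle e\rangle_T\to0$, and each $\Pi_i^T$ has a finite limit $U_i$.
2. When generator $i$ alone switches to any bid path, $\limsup_T\Pi_i^T\le U_i$.

The equilibrium is *efficient* if $\langle C(P)\rangle_T\to J$ for every profile in the set.

### C. Paper objectives

We ask whether an efficient ex post equilibrium exists, whether it can regulate the frequency, and whether its dispatch and bids can settle down as they do in [1].

## IV. Inefficiency of steady bidding

The only deviation used in this section is to reproduce the bids of a generator with a different cost. We begin with a property that drives all our results: up to stored energy, the ISO never pays more than a fixed balanced dispatch would cost at the submitted bids.

**Lemma IV.1** (Payment inequality). *There is $K$, depending only on the network, the gains and $z(0)$, such that the following hold for all bid paths, all $x\in\Delta$, and all $T$ up to the trip time.*

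*(i) $\int_0^Tb^T(P-x)\,dt\le K$.*

*(ii) Suppose that $b_j\le B$ on $[0,T]$ for at least one $j$, where $B\ge1$. Then, for every interval $I\subset[0,T]$,*

$$
\int_Ib^T(P-x)\,dt\le KB^2,\qquad \Big|\int_Ie\,dt\Big|\le KB .
$$

*Proof.* Write the first equation of (3) as $\tau_g\dot P=\mathbf 1\lambda-b+\rho\mathbf 1e-\sigma^2\omega+\nu$, where $\nu\ge0$ and $\nu^TP=0$. Adapting the energy function of [1], let

$$
\begin{aligned}
W_x:={}&\tfrac12(P-x)^T\tau_g(P-x)+\tfrac12\tau_\lambda\lambda^2+\tfrac12\sigma^2\omega^TM\omega\\
&+\sigma^2\big[\mathbf 1^T\Gamma(\mathbf 1-\cos\varphi)+\pi\mathbf 1^T\Gamma\mathbf 1-\varphi^T\Gamma\sin\bar\varphi(x)\big].
\end{aligned}
$$

This is nonnegative until the system trips. Differentiating along (1) and (3) gives

$$
\dot W_x=b^T(x-P)-x^T\nu-\rho e^2-\sigma^2\omega^TA\omega, \tag{4}
$$

and (i) follows by integration.

For (ii), set

$$
\psi(\lambda):=d\tanh\Big(\frac{\rho\tau_\lambda\lambda}{2d\tau_{gj}}\Big),\qquad Y:=W_{du_j}-\tau_{gj}P_j\psi(\lambda).
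$$

In $\dot Y$, the multiplier $\nu_j$ has coefficient $-d-\psi\le0$. Using $|\psi|\le d$, $\tau_{gj}\psi'/\tau_\lambda\le\rho/2$ and $P_j\le d+|e|$, we obtain

$$
\begin{aligned}
\dot Y&\le2dB-\rho e^2-\sigma^2\omega^TA\omega-\lambda\psi(\lambda)+d(\rho|e|+\sigma^2|\omega_j|)+\tfrac\rho2(d+|e|)|e|\\
&\le KB-\tfrac\rho4e^2-\tfrac12\sigma^2\omega^TA\omega-d|\lambda|.
\end{aligned}
$$

Since $\|P\|\le d+|e|$ and $\varphi$ is bounded, $\dot Y<0$ whenever $\|z\|$ exceeds a fixed multiple of $B$. Moreover, $\|z\|^2/K-K\le Y\le K(1+\|z\|^2)$. Therefore $\|z\|\le KB$ and $W_x\le KB^2$ on $[0,T]$. Integrating (4) and $\tau_\lambda\dot\lambda=e$ over $I$ proves (ii). ∎

**Proposition IV.2** (Convergent dispatch has one price). *Suppose that $P(t)\to x$ along an equilibrium trajectory. Then $x\in\Delta$, and there is $p\ge0$ such that the average revenues $t_i:=\lim_T\langle b_iP_i\rangle_T$ satisfy $t_i=px_i$ for all $i$.*

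*Proof.* The condition $\langle e\rangle_T\to0$ gives $x\in\Delta$. The limits $t_i=U_i+C_i(x_i)$ exist and are nonnegative. If $x_j>0$, then $\langle b_j\rangle_T\to t_j/x_j$ because $b_j\ge0$. Let $p$ be the smallest of these ratios, attained at $j$. Then $t_i\ge px_i$ for all $i$. Lemma IV.1(i) with the dispatch $du_j$ gives $\sum_it_i\le pd$, which forces equality. ∎

A single price cannot give every generator the right incentives, even approximately.

**Theorem IV.3** (Unbounded inefficiency of convergent dispatch). *There are absolute constants $\alpha>1$ and $k_0$ with the following property. Let $k\ge k_0$, and consider an ex post equilibrium on the polynomial costs of degree $k$ in $\mathcal C$. If $P(t)$ converges for every such cost profile, then for one of them*

$$
C\big(\lim_{t\to\infty}P(t)\big)\ge\alpha^kJ .
$$

*Proof.* Suppose that two profiles differ only in generator $i$'s cost. Let their limiting dispatches and revenues be $(x,t)$ and $(x',t')$, and let $C_i$ be the cost in the first. Generator $i$ can reproduce its bids from the second profile, so

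$$
t_i-C_i(x_i)\ge t_i'-C_i(x_i'). \tag{5}
$$

Take $C_i(P_i)=(P_i/d+a_i)^k-a_i^k$, with $a_i=2$ for $i\ge3$, and write $y=x/d$. We use the following six profiles, indicated by superscripts.

| Profile | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a_1$ | 0.3 | 0.1 | 0.1 | 0.3 | 0.7 | 0.9 |
| $a_2$ | 0.3 | 0.3 | 0.2 | 0.2 | 0.3 | 0.3 |
| $y_1^*$ | 0.5 | 0.6 | 0.55 | 0.45 | 0.3 | 0.2 |

At each optimum only generators 1 and 2 produce, and

$$
y_1^*+a_1=y_2^*+a_2=s:=(1+a_1+a_2)/2\le1.1 .
$$

In particular $J\le2s^k$. Suppose that $C(x)\le\alpha^kJ$ at all six profiles. Then

$$
(y_i+a_i)^k\le3(\alpha s)^k\quad(i=1,2),\qquad \sum_{i\ge3}y_i\le2(0.55\alpha)^k .
$$

Fix a small $\eta\in(0,0.05)$. Since $\mathbf 1^Ty=1$, taking $\alpha$ close to one and $k$ large ensures $|y_i-y_i^*|\le\eta$ for $i=1,2$ at all six profiles.

*Upper bound on $t_1^{(1)}$.* Let $E:=(0.9+\eta)^k$. Applying (5) in both directions shows that each of

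$$
|t_1^{(1)}-t_1^{(2)}|,\quad|t_2^{(2)}-t_2^{(3)}|,\quad|t_1^{(3)}-t_1^{(4)}|,\quad|t_2^{(4)}-t_2^{(1)}|
$$

is at most $E$. By Proposition IV.2, $t_1=\xi t_2$ at each profile, where $\xi:=y_1/y_2$. Going around the four profiles gives

$$
t_1^{(1)}=\frac{\xi^{(2)}\xi^{(4)}}{\xi^{(1)}\xi^{(3)}}\,t_1^{(1)}+O(E).
$$

At the optimal dispatches the fraction equals $243/242$. For $\eta$ small it stays bounded away from one, so $t_1^{(1)}\le KE$ with $K$ absolute.

*Lower bound on $t_1^{(1)}$.* Apply (5) to profiles 1 and 5, and then to profiles 5 and 6. Since $x_1^{(1)}\ge x_1^{(5)}$ and $t_1^{(6)}\ge0$,

$$
t_1^{(1)}\ge t_1^{(5)}\ge(y_1^{(5)}+0.7)^k-(y_1^{(6)}+0.7)^k\ge(1-\eta)^k-E .
$$

As $1-\eta>0.9+\eta$, the two bounds are incompatible for large $k$. ∎

These instances have two effective suppliers with steep costs. We next show that a loss remains with quadratic costs, any number of active generators, and arbitrarily little uncertainty. Fix $q_i>0$ and consider

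$$
C_i(P_i)=\tfrac12q_iP_i^2+c_iP_i,\qquad c\in Q, \tag{6}
$$

where $Q\subset\mathbb R^n_{\ge0}$ is a compact box with nonempty interior on which $P^*(c)>0$. Define the worst-case *loss* and *volatility* of an equilibrium on this family by

$$
\ell:=\sup_{c\in Q}\limsup_{T\to\infty}\big(\langle C(P)\rangle_T-J\big),\qquad
v:=\sup_{c\in Q}\max_i\limsup_{T\to\infty}\frac{\langle b_i^2\rangle_T-\langle b_i\rangle_T^2}{(1+\langle b_i\rangle_T)^2}.
$$

By (2), $\ell\ge0$.

**Theorem IV.4** (Volatility–efficiency inequality). *There is $\kappa>0$, depending only on $q$, $Q$ and $d$, such that every ex post equilibrium on (6) with $v<\infty$ satisfies*

$$
\ell\ge\frac{\kappa}{1+v}.
$$

*In particular, every efficient equilibrium has $v=\infty$.*

*Proof.* Otherwise there is a sequence of equilibria, possibly on different networks, along which $\theta:=\sqrt{\ell(1+v)}\to0$. Constants in $O(\cdot)$ depend only on $q$, $Q$ and $d$.

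*Step 1: revenues nearly have one price.* Fix $c$, and put $t_i:=U_i+C_i(P_i^*)$ and $\beta_i:=\langle b_i\rangle_T$. By (2), $\limsup_T\langle\|P-P^*\|^2\rangle_T=O(\ell)$. Hence, as $T\to\infty$,

$$
\langle b_iP_i\rangle_T=t_i+O(\theta)+o(1).
$$

The Cauchy–Schwarz inequality also gives

$$
|\langle b_iP_i\rangle_T-\beta_iP_i^*|\le(O(\theta)+o(1))(1+\beta_i).
$$

For small $\theta$, the $\beta_i$ are therefore bounded as $T\to\infty$. Replace them by their limits along a common subsequence, and let $p:=\min_i\beta_i$. Lemma IV.1(i) gives $\sum_it_i\le pd+O(\theta)$, so

$$
\sum_i(\beta_i-p)P_i^*\le O(\theta)(1+\max_i\beta_i).
$$

Since $P^*$ is bounded away from zero, $\max_i\beta_i-p=O(\theta)(1+p)$. Thus

$$
t_i(c)=p(c)P_i^*(c)+O(\theta)(1+p(c)). \tag{7}
$$

*Step 2: revenues nearly have the Groves form.* Imitating another cost gives

$$
U_i(c_i',c_{-i})\ge U_i(c)-(c_i'-c_i)P_i^*(c)-O(\theta)|c_i'-c_i| .
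$$

Sum this in both directions over fine partitions and use $\partial J/\partial c_i=P_i^*$. It follows that

$$
U_i+J=t_i+\sum_{j\ne i}C_j(P_j^*)
$$

is independent of $c_i$ up to $O(\theta)$.

Let $w_i:=1/\sum_{j\ne i}q_j^{-1}$, so that $\partial_{c_i}\lambda^*=-w_i\,\partial_{c_i}P_i^*$. The functions $-\sum_{j\ne i}C_j(P_j^*)$ and $\lambda^*P_i^*+\frac12w_i(P_i^*)^2$ then have the same $c_i$-derivative, namely $\lambda^*\partial_{c_i}P_i^*$. With $s:=p-\lambda^*$, equation (7) becomes

$$
s(c)P_i^*=\tfrac12w_i(P_i^*)^2+g_i(c_{-i})+O(\theta)(1+|s(c)|) \tag{8}
$$

for some functions $g_i$.

*Step 3: the two forms are incompatible.* Fix $c^0\in Q$, freeze $c_3,\dots,c_n$ at their values there, and put $N:=1+|s(c^0)|$. Applying (8) first along $c_1$ and then along $c_2$ shows that $s,g_1,g_2$ are $O(N)$ on the remaining rectangle. Eliminating $s$ gives

$$
g_1(c_2)P_2^*-g_2(c_1)P_1^*=\tfrac12P_1^*P_2^*(w_2P_2^*-w_1P_1^*)+O(\theta N). \tag{9}
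$$

Pass to a subsequence of equilibria along which $1/N\to\chi$ and $g_2(c_1^0)/N$ converges. The $P_i^*$ are affine in $c$. Setting $c_1=c_1^0$ in (9) therefore shows that $g_1/N$ converges to a rational function $\hat g_1$. Setting $c_2=c_2^0$ then shows the same for $g_2/N$. In the limit,

$$
\hat g_1(c_2)P_2^*-\hat g_2(c_1)P_1^*=\tfrac\chi2P_1^*P_2^*(w_2P_2^*-w_1P_1^*).
$$

This is an identity of rational functions, so it persists when $P_1^*,P_2^*$ are extended affinely to the plane.

The line $P_1^*=0$ is parallel to neither axis, so $\hat g_1$ and $\hat g_2$ have finitely many poles on it. On this line $\lambda^*=c_1$, and $P_2^*=d-\sum_{j\ge3}(c_1-c_j)/q_j$ is not identically zero. Hence $\hat g_1\equiv0$, and likewise $\hat g_2\equiv0$. Since $w_2P_2^*-w_1P_1^*$ is strictly increasing in $c_1$, also $\chi=0$.

Dividing (8) by $N$ now gives $s(c^0)/N\to0$. This contradicts $|s(c^0)|/N=1-1/N\to1$. ∎

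## V. Interconnection of self-enforcing bidding with the network dynamics

Section IV leaves one possibility open. Prices may be so high on a negligible set of times that the revenue is earned there, while the cost is incurred elsewhere. We now construct an equilibrium of this kind.

### A. Price-bidding mechanism

A *curve* is a strictly increasing Lipschitz function $f:[0,d]\to\mathbb R_{\ge0}$, extended by the constant $f(d)$ beyond $d$. Generator $i$ *uses* $f$ by bidding $b_i(t)=f(P_i(t))$. The ISO still receives only a price.

Let $\mathcal F(\Lambda)$ be the set of curves with $f(0)\le\Lambda$ and all difference quotients on $[0,d]$ in $[1/\Lambda,\Lambda]$. This set is convex, and compact in the supremum norm.

For a profile $f$ of curves, let $\bar P$ minimize $\sum_i\int_0^{P_i}f_i$ over $\Delta$, and let $\bar\lambda:=\min_if_i(\bar P_i)$. Then $f_i(\bar P_i)=\bar\lambda$ whenever $\bar P_i>0$. The *clearing state*

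$$
\bar z(f):=(\bar\varphi(\bar P),0,\bar P,\bar\lambda)
$$

is continuous in $f$, because the minimizer is unique. The next lemma is a uniform variant of the stability theorem of [1].

**Lemma V.1** (Settling under fixed curves). *There are $\eta_0>0$ and $K_0\ge1$, depending only on the network and gains, with the following property. If the generators use a fixed profile $f$ and $\|z(0)-\bar z(f)\|\le\eta_0$, then for all $t\ge0$*

$$
\|z(t)-\bar z(f)\|\le K_0\|z(0)-\bar z(f)\|,\qquad\|\varphi(t)\|_\infty<\pi/2 .
$$

*For each $\Lambda$, $z(t)\to\bar z(f)$ uniformly over these initial states and over $f\in\mathcal F(\Lambda)^n$.*

*Proof.* Let $V:=W_{\bar P}(z)-W_{\bar P}(\bar z)-\tau_\lambda\bar\lambda(\lambda-\bar\lambda)$. By Assumption II.1, there is a ball around $\bar z$ on which $\|\varphi\|_\infty<\pi/2$ and $V$ lies between two positive multiples of $\|z-\bar z\|^2$. The radius and the multiples are independent of $f$. From (4) and $(f(\bar P)-\mathbf 1\bar\lambda)^T(\bar P-P)\le0$,

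$$
\dot V\le-(f(P)-f(\bar P))^T(P-\bar P)-\rho e^2-\sigma^2\omega^TA\omega .
$$

This proves the two bounds.

The trajectory is Lipschitz in time, so Barbalat's lemma shows that each of the three terms tends to zero. Thus $\omega\to0$ and $e\to0$, and strict monotonicity on $[0,d]$ gives $P\to\bar P$. Applying Barbalat's lemma again gives $\dot\omega\to0$, and $\dot P_i\to0$ whenever $\bar P_i>0$. Equations (1) and (3) then yield $\varphi\to\bar\varphi(\bar P)$ and $\lambda\to\bar\lambda$.

Any two solutions satisfy $(P-P')^T(\nu-\nu')\le0$. By Gronwall's inequality, $V(z(t))$ is therefore continuous in $(f,z(0))$. It decreases to zero as $t\to\infty$, so Dini's theorem gives uniformity. ∎

For the rest of the section, assume that

$$
\|z(0)-(\bar\varphi(P^0),0,P^0,\lambda^0)\|\le\eta_0/2 \tag{10}
$$

for some announced schedule $P^0\in\Delta$ and price $\lambda^0>0$. These need not be optimal. They form the clearing state of the initial curves $f_i^0(p):=\lambda^0(d+p)/(d+P_i^0)$.

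Play proceeds in rounds $r=1,2,\dots$, and round $r$ has a precision level $m=m(r)$. Each level has parameters $\varepsilon\in(0,1]$ and $1\le L\le H$. Our main choice is

$$
\varepsilon=1/m,\qquad L=\sqrt m,\qquad H=m^2. \tag{11}
$$

With $\bar c:=\max_iC_i'(d)$, the analysis of a round needs only that, for all large $m$,

$$
\varepsilon\ge1/m,\qquad L\ge\bar c,\qquad L+2\bar c/\varepsilon\le H\le m^2. \tag{12}
$$

The choice (11) satisfies (12) for every cost profile.

The generators use scaled marginal costs, nearly flat curves of *height* $h\in[0,H]$, and a curve that rises steeply near the full load:

$$
G_i(p):=\frac{C_i'(p)}m,\qquad F_h(p):=h+\frac p{md},\qquad S(p):=\frac p{md}+(H+1)\big(1-m^3(1-p/d)\big)^+ .
$$

Choose nondecreasing $\Lambda_m\ge m^2$ such that $\mathcal F(\Lambda_m)$ contains $S$, all $F_h$ and all $f_i^0$. If $G_i\notin\mathcal F(\Lambda_m)$, generator $i$ substitutes $F_0$ for it. For any given cost this happens at only finitely many levels.

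Round $r$ consists of the following slots.

1. **Production**, of length $r$. Every generator $j$ uses $G_j$.
2. **Withdrawal of $i$**, of length $r/m$, for each $i$. Generator $i$ uses $F_1$. Every $j\ne i$ uses $G_j$ and privately records
$$
a_{ji}:=\langle C_j(\min(P_j,d))\rangle_{\text{withdrawal of }i}-\langle C_j(P_j)\rangle_{\text{production}} .
$$
3. **Payment of $i$ set by $j$**, of length $\varepsilon r$, for each ordered pair $i\ne j$. Generator $i$ uses $S$. Generator $j$ uses $F_h$ with
$$
h=\min\{H,\;L+a_{ji}^+/(\varepsilon d)\}.
$$
Every other generator $l$ uses $F_H$ if $a_{li}\ge-1/m$, and $F_L$ otherwise.

The number $a_{ji}$ measures how much cost generator $i$ saves generator $j$. In the payment slot, $j$ sets a price at which $i$ collects this amount from the ISO by serving almost the whole load. If $a_{li}<-1/m$, we say that $l$ *vetoes* $i$. In that case $l$ uses $F_L$ in all of $i$'s payment slots in that round.

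Each slot is preceded by a *ramp*. During it, every generator moves from its old curve to its new one in $N_m$ equal steps of linear interpolation, holding each step for a time $T_m$. Put $\eta_m:=\eta_0/(2m^6)$ and make three choices.

- Choose $N_m$ so that each step moves $\bar z$ by at most $\eta_m$. This is possible by uniform continuity on $\mathcal F(\Lambda_m)^n$.
- Choose $T_m$ so that the distance in Lemma V.1, with $\Lambda=\Lambda_m$, is at most $\eta_m$ for all $t\ge T_m$.
- Let $m(r)$ be nondecreasing and tend to infinity so slowly that
$$
m^6(1+N_mT_m)/r\to0. \tag{13}
$$

This defines the rules, which are well posed by the result in the Appendix. Under (11), the timetable does not depend on the costs. A generator needs its own cost and setpoint, the numbers $d,\lambda^0,P_i^0$, and the timetable, which includes $n$ and its own index. This is more prior information than [1] assumes, but none of it concerns the rivals' costs.

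### B. Convergence analysis

Fix a cost profile satisfying (12). From now on, asymptotic notation refers to $r\to\infty$, and constants may depend on the costs. Define

$$
U_i^{(m)}:=J_{-i}-J+(n-1)\varepsilon\,(Ld-C_i(d)).
$$

This is nonnegative for large $m$, because $C_i(d)\le\bar cd$.

**Proposition V.2** (Outcome of the rules). *If all generators follow the rules, then $\|\varphi(t)\|_\infty<\pi/2$ for all $t$, $\omega(t)\to0$, and $e(t)\to0$. Moreover, $P=P^*+o(1)$ throughout the production slot, and $P=du_i+o(1)$ throughout the payment slots of $i$. Generator $i$ earns at least $r(U_i^{(m)}-o(1))$ in round $r$.*

*Proof.* Let $m'$ be the level of the preceding round, with $m'=1$ in the first round. By induction, each ramp step starts within $\eta_{m'}+\eta_m\le\eta_0$ of its clearing state and ends within $\eta_m$ of it. By Lemma V.1, the distance is at most $K_0(\eta_{m'}+\eta_m)$ during ramps and at most $\eta_m$ during slots. Every clearing state has $\omega=0$ and $e=0$. This proves the first assertions and shows that $P$ is bounded.

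For large $m$, the production slot clears at $P^*$. The withdrawal slot of $i$ clears at $P^{-i}$, since $F_1(0)>G_j(d)$ for all $j$. Thus

$$
a_{ji}=C_j(P_j^{-i})-C_j(P_j^*)+O(m^{-6}).
$$

Removing a generator cannot lower the balance multiplier, so $P_j^{-i}\ge P_j^*$ for $j\ne i$. For large $m$, therefore, $-1/m\le a_{ji}\le2\bar cd$. Nobody vetoes, (12) gives $h=L+a_{ji}^+/(\varepsilon d)$, and

$$
\sum_{j\ne i}a_{ji}^+=J_{-i}-J+C_i(P_i^*)+o(1). \tag{14}
$$

Consider the clearing state of the payment slot of $i$ set by $j$. Since $S(d)>H\ge F_h(0)$, we have $\bar P_i<d$. Some rival therefore produces, which gives $h\le\bar\lambda\le h+1/m$. Then $S(\bar P_i)\ge\bar\lambda\ge1$ forces $\bar P_i>d(1-m^{-3})$ and $S(\bar P_i)=\bar\lambda$. The slope of $S$ is $O(m^5)$ and $h\le m^2$. Throughout the slot, it follows that

$$
P=du_i+O(m^{-3}),\qquad b_iP_i=hd+O(1/m).
$$

Generator $i$'s revenue in the round is thus at least

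$$
r\Big[(n-1)\varepsilon Ld+\sum_{j\ne i}a_{ji}^+-o(1)\Big].
$$

Ramps and withdrawal slots last $o(r)$ in total, so its cost is $r[C_i(P_i^*)+(n-1)\varepsilon C_i(d)+o(1)]$. Subtracting and using (14) completes the proof. ∎

### C. Equilibrium analysis

A deviating generator need not let the system settle. It can undercut a spike, distort its rivals' measurements, or excite network oscillations. The payment inequality controls all of these at once.

**Proposition V.3** (Profit from an arbitrary deviation). *If all generators except $i$ follow the rules, then $i$ earns at most $r(U_i^{(m)}+o(1))$ in any completed round $r$. The error is uniform over its bid paths.*

*Proof.* The rivals' bids are $O(m^2)$ up to the end of round $r$. For large $r$, each slot $I$ lasts at least $r/m$. Lemma IV.1(ii) and (13) give, uniformly over deviations,

$$
\langle b^T(P-x)\rangle_I\le o(1/m)\quad(x\in\Delta),\qquad\langle e\rangle_I=o(m^{-3}). \tag{15}
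$$

*Step 1: revenue outside $i$'s payment slots is $o(r)$.* For any rival $j$ and any interval $I$ in the round, Lemma IV.1(ii) with $x=du_j$ gives

$$
\int_Ib_iP_i\,dt\le d\int_Ib_j\,dt+O(m^4). \tag{16}
$$

The integral on the right is $O(m^2N_mT_m)$ on a ramp and $O(r/m)$ on a production or withdrawal slot. These contributions are $o(r)$.

In a payment slot of a rival $l$, use (15) with $x=du_l$:

$$
\langle b_iP_i\rangle_I\le\langle S(P_l)(d-P_l)\rangle_I+o(1)\le\frac dm+\frac{(H+2)d}{m^3}+o(1)=o(1).
$$

*Step 2: profit in $i$'s payment slots.* Let $h\in[L,H]$ be the lowest height used by a rival in such a slot, attained by $l$. Every rival bids at least $h$, and $b_l\le h+1/m$. Using (15) with $x=du_l$,

$$
\langle b_iP_i\rangle_I\le h\Big\langle d-\sum_{j\ne i}P_j\Big\rangle_I+o(1)=h\langle P_i\rangle_I+o(1).
$$

Convexity gives

$$
hP_i-C_i(P_i)\le hd-C_i(d)+(h-C_i'(d))(P_i-d).
$$

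Here $0\le h-C_i'(d)\le m^2$ and $P_i-d\le-e$. By (15), the average profit in the slot is at most

$$
hd-C_i(d)+o(1). \tag{17}
$$

If some rival vetoes $i$, then $h=L$ in all $n-1$ slots. The claim then follows from Step 1 and $J_{-i}\ge J$.

*Step 3: no veto.* Now $a_{ji}^+\le a_{ji}+1/m$ for all $j\ne i$. Sum (17) over the payment slots, use Step 1, and subtract $i$'s cost in the production slot. Its profit in the round, divided by $r$, is at most

$$
(n-1)\varepsilon(Ld-C_i(d))+\sum_{j\ne i}\langle C_j(\hat P_j)\rangle_{\text{withdrawal of }i}-\langle C(P)\rangle_{\text{production}}+o(1),
$$

where $\hat P_j:=\min(P_j,d)$. By (2) and (15), the production average is at least $J-o(1)$.

In the withdrawal slot, each rival satisfies

$$
C_j(\hat P_j)-C_j(P_j^{-i})\le C_j'(\hat P_j)(P_j-P_j^{-i})=m\,b_j(P_j-P_j^{-i}).
$$

Also $b_i(P_i-P_i^{-i})=b_iP_i\ge0$. Hence (15) with $x=P^{-i}$ bounds the sum of the withdrawal averages by $J_{-i}+o(1)$. This proves the claim. ∎

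**Theorem V.4** (Self-enforcing optimal dispatch and frequency regulation). *Under Assumption II.1 and (10), the rules with parameters (11) form an efficient ex post equilibrium on $\mathcal C^n$. For every cost profile:*

1. *$\omega(t)\to0$, $e(t)\to0$, and $\|\varphi(t)\|_\infty<\pi/2$ at all times.*
2. *$P(t)\to P^*$ along a set of times of density one.*
3. *Each generator receives its VCG payment,*
$$
\lim_{T\to\infty}\langle b_iP_i\rangle_T=J_{-i}-\sum_{j\ne i}C_j(P_j^*).
$$
4. *The supremum, over unilateral deviations, of the gain in $\Pi_i^T$ tends to zero as $T\to\infty$.*

*Proof.* Round $r$ lasts $r(1+n(n-1)\varepsilon+o(1))$. Put

$$
U_i:=\lim_{m\to\infty}\frac{U_i^{(m)}}{1+n(n-1)\varepsilon}\ge0. \tag{18}
$$

Under (11), $U_i=J_{-i}-J$.

A time $T$ in round $r$ is of order $r^2$. By (16), an unfinished round contributes revenue $O(m^2r)=o(T)$ under any deviation. When all generators follow the rules, its cost is $O(r)=o(T)$. Any fixed number of early rounds contributes bounded revenue by Lemma IV.1(i).

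Summing Proposition V.3 over the completed rounds therefore bounds cumulative profit before a trip by $U_iT+o(T)$, uniformly over deviations. Since $U_i\ge0$, a bound of the same form holds after a trip. Proposition V.2 gives the matching lower bound when all follow the rules. This proves the equilibrium property and item 4.

Item 1 is part of Proposition V.2. The production slots have density one, which gives item 2. Since $P$ is bounded, $\langle C_i(P_i)\rangle_T\to C_i(P_i^*)$. Efficiency and item 3 follow. ∎

The spikes cost consumers no more than efficiency requires. This follows from the envelope argument of [9].

**Proposition V.5** (Minimal payments). *Every efficient ex post equilibrium on $\mathcal C^n$ satisfies $U_i\ge J_{-i}-J$ for all $i$. Hence its average total payment $J+\sum_iU_i$ is at least that in Theorem V.4.*

*Proof.* Replace $C_i(p)$ by $C_i(p)+sp$ for $s\in[0,\bar s]$, where $\bar s$ is so large that $P_i^*(\bar s)=0$. Efficiency and (2) give $\langle P\rangle_T\to P^*(s)$. Imitation then yields $U_i(s')\ge U_i(s)+(s-s')P_i^*(s)$. Summing over fine partitions,

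$$
U_i(0)\ge U_i(\bar s)+\int_0^{\bar s}P_i^*(s)\,ds=U_i(\bar s)+J_{-i}-J .
$$

At $\bar s$, Jensen's inequality shows that the rivals' average costs already account for the whole optimal cost. Generator $i$'s average cost thus tends to zero, and $U_i(\bar s)\ge0$. ∎

Finally, the same construction attains the order of the lower bound in Theorem IV.4.

**Theorem V.6** (The cost of a bid cap). *Under Assumption II.1 and (10), let $\ell^*(B)$ be the infimum of $\ell$ over ex post equilibria on (6) whose bids never exceed $B$. There are $\kappa,K>0$ such that, for all large $B$,*

$$
\frac{\kappa}{1+B}\le\ell^*(B)\le\frac KB .
$$

*The upper bound is achieved by an equilibrium with $\omega(t)\to0$.*

*Proof.* Bids in $[0,B]$ satisfy $\langle b_i^2\rangle_T\le B\langle b_i\rangle_T$, so $v\le B$. Theorem IV.4 gives the lower bound.

For the upper bound, use at every level the constants

$$
L:=\max\Big\{1,\max_{c\in Q}\max_iC_i'(d)\Big\},\qquad H:=B-2,\qquad\varepsilon:=\frac{2L}{H-L}.
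$$

For large $B$ these satisfy (12), and all curves are bounded by $B$. The limit (18) exists, so the summation in the proof of Theorem V.4 shows that the rules form an ex post equilibrium.

By Proposition V.2, $\omega\to0$. The total cost is $J+o(1)$ in production slots and at most $Ld+o(1)$ in payment slots. The remaining times have density zero. Hence $\ell\le n(n-1)\varepsilon Ld=O(1/B)$. ∎

The lower bound uses only deviations that respect the cap, while the upper bound withstands deviations that exceed it. The theorem therefore holds whether or not the cap binds a deviator.

## VI. Example

Take $n=2$, $d=3$, $C_1(p)=p^2/2$ and $C_2(p)=p^2$. Then $P^*=(2,1)$, $\lambda^*=2$, $J=3$, $J_{-1}=9$ and $J_{-2}=4.5$.

At the steady state of the bid update in [1], generator 1 earns $2$. If it runs that update with the false cost $3p^2/2$, the steady state moves to $P=(1.2,1.8)$ at price $3.6$. Its true profit rises to $3.6$.

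In the equilibrium of Theorem V.4, the average revenues are $8$ and $2.5$. Per unit of energy, the generators receive $4$ and $2.5$. By Proposition IV.2, no convergent dispatch can deliver these unequal prices. The rules deliver them through two spikes per round, of heights asymptotic to $8m/3$ and $5m/6$, each occupying about a fraction $1/m$ of the time.

## VII. Conclusions

Under our assumptions, the frequency-driven market of [1] can achieve optimal average cost and nominal frequency with generators that have no profitable unilateral deviation. Doing so for all costs requires a dispatch that does not always converge and bids that have no common bound. Requiring convergence makes the worst-case cost ratio unbounded, and capping bids costs order $1/B$ on the quadratic families considered.

The construction establishes what is attainable and is not meant as an operating procedure. Its timetable comes from a compactness argument, its payment slots move almost the whole load to one generator, and we do not show that generators would select it among the equilibria. Capacity and line limits, time-varying loads, a fixed discount rate, and Bayesian equilibria under a known prior are not covered.

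## Appendix

We use the following finite-dimensional case of the theory in [19, Ch. III].

**Theorem A.1** (Well-posedness). *Let $Z$ be a closed convex subset of a Euclidean space, with normal cone $N_Z$. Let $\Phi$ be globally Lipschitz and $g$ locally integrable. For each $z(0)\in Z$, the inclusion $\dot z\in\Phi(z)+g(t)-N_Z(z)$ has a unique locally absolutely continuous solution on $[0,\infty)$.*

On every slot and ramp step, (1) and (3) have this form with $Z=\{z:P\ge0\}$. The curves enter $\Phi$, and a deviating bid path enters $g$.
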